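# Exact Separation and Total Collapse of R-CDT Class Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest subspace classifier of Shifat-E-Rabbi et al. represents an image class by the linear span of its Radon cumulative distribution transforms (R-CDTs). We ask which images lie in the closure of this span when the class is generated from one template by translations, scalings and a connected group of linear maps. For a generic template, in the sense of Baire category, the answer depends only on whether the group is commutative. If it is, the class subspace contains no image from outside the class. If it is not, the class subspace contains every image, even when the deformations are arbitrarily small. We also compute the class subspace of the full affine group for every template. For example, the transforms of triangles approximately span those of all images.

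## I. Introduction

Many image classes consist of one template observed under unknown deformations. The R-CDT [2] turns translations and isotropic scalings into linear operations. Building on this, Shifat-E-Rabbi et al. [1] model each class by the span of its transformed samples and assign a test image to the nearest span. The method rests on a separation property: the subspace of one class should contain no image of another class. Lemma IV.3 of [1] establishes this for certain convex groups of deformations that act on each Radon projection separately. Convexity of such classes is studied further in [3].

Rotations, shears and anisotropic scalings change the projection angle, so this theory does not cover them. Spanning sets for further deformations are left open in [1]. The sequel [4] proposes approximate spanning sets for shears and anisotropic scalings, and treats rotations by a search at test time. Later work achieves exact affine invariance by nonlinear means, through normalization [5] or through whitening and alignment [6]. To our knowledge, none of these works determines which images the class subspace itself contains.

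The closest results are in convex geometry. Alesker [7] proved that the support functions of the linear images of a non-symmetric convex body span a dense space. Schneider and Schuster [8] showed that rotations alone suffice after a small perturbation of the body. The R-CDT encodes a whole family of support functions, all subject to the same deformation, and we find that it behaves differently.

### Our contributions

- We prove exact separation, for generic templates, under every commutative confound group. This includes rotations.
- We prove that under every other confound group the generic class subspace contains all images.
- We give the class subspace of the full affine group, and the distance to it, for every template.
- We deduce that the classifier is consistent in the first case. In the second, a growing class captures the test images of a class with a fixed training set.

Section II gives preliminaries, Section III states the problem, and Section IV solves it. Sections V–VII contain examples, discussion and conclusions. The longer proofs are in the appendices.

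## II. Preliminaries

### A. Notation

An *image* is a probability density on $\mathbb R^2$ with finite second moment. Let $\mathcal P$ be the set of images with
$$\|s\|_{\mathcal P}^2=\int s(x)^2(1+|x|)^8\,dx<\infty .$$
It contains all compactly supported square integrable images. It is a closed convex subset of a Hilbert space, so it is complete and its bounded sequences have weakly convergent subsequences. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal P$.

Write $L=L^2(0,1)$ and $(\psi,v)=\int_0^1\psi v\,du$, and let $L^0\subset L$ consist of the functions of mean zero. Spans are complex. This does not change the distance from a real function to a span of real functions.

### B. The Radon cumulative distribution transform

For $\xi\ne0$, let $F_s(t,\xi)$ be the mass of $s$ in $\{x\cdot\xi\le t\}$. The R-CDT is
$$\widehat s(u,\xi)=\inf\{t:F_s(t,\xi)\ge u\},\qquad 0<u<1 .$$
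It determines $s$. It is nondecreasing and left-continuous in $u$, and positively homogeneous of degree one in $\xi$. An argument $\theta$ stands for $\xi_\theta=(\cos\theta,\sin\theta)$. The transform with reference image $r$ used in [1] arises from the substitution $u=F_r(t,\theta)$. This is a linear isometry, so our results hold for any reference.

Let $\mathbb H$ be the Hilbert space of functions $f(u,\xi)$, positively homogeneous of degree one in $\xi$, with $f(1-u,-\xi)=-f(u,\xi)$ almost everywhere and
$$\|f\|^2=\int_0^\pi\!\int_0^1|f(u,\theta)|^2\,du\,d\theta<\infty.$$
With $e_l(\xi)=|\xi|e^{il\theta}$, we expand
$$f=\sum_{l\in\mathbb Z} f_l\otimes e_l,\qquad f_l\in L,\qquad f_l(1-u)=(-1)^{l+1}f_l(u).\tag{1}$$
The mean $\int_0^1\widehat s\,du$ is linear in $\xi$. Hence every R-CDT lies in
$$\mathbb H_0=\{f\in\mathbb H: f_l\in L^0\text{ for }l\neq\pm1\}.$$

**Property II-B.1** *(Continuity).* If $s_i\to s$ weakly in $\mathcal P$, then $\widehat s_i(\cdot,\theta)\to\widehat s(\cdot,\theta)$ in $L$, uniformly in $\theta$.

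Indeed, integrals of functions of quadratic growth converge, so the Wasserstein distance $W_2(s_i,s)$ tends to zero. It bounds the $L^2$ distance between the quantile functions of the projections.

**Property II-B.2** *(Affine composition; see [5]).* Let $s_{A,b}$ be the push-forward of $s$ under $x\mapsto Ax+b$. Then
$$\widehat{s_{A,b}}=\Pi_A\widehat s+b\cdot\xi,\qquad \Pi_Af(u,\xi):=f(u,A^T\xi).$$

This follows from $Ax\cdot\xi=x\cdot A^T\xi$. The operators $\Pi_A$ form a strongly continuous representation on $\mathbb H$ that preserves $\mathbb H_0$.

### C. Expected convex hulls

If $X_1,\dots,X_n$ are independent with density $s$, then
$$h_n^s(\xi):=\int_0^1nu^{n-1}\,\widehat s(u,\xi)\,du=\mathbb E\max_iX_i\cdot\xi$$
is the support function of their expected convex hull [10]. Put $\kappa_n^s=(\partial_\theta^2+1)h_n^s$.

**Property II-C.1** *(Bounded radius of curvature).* For $s\in\mathcal P$, the distribution $\kappa_n^s$ is a function with $0\le\kappa^s_n\le C_n\|s\|_{\mathcal P}^2$. Moreover $\kappa_2^s>0$.

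For a proof, see Appendix A.

## III. Generative Model and Problem Statement

**Definition III.1** (Generative model). For an image $\varphi$ and a nonempty set $U\subset GL_2(\mathbb R)$, the class and the class subspace are
$$\mathbb S(\varphi,U)=\{\varphi_{A,b}:A\in U,\ b\in\mathbb R^2\},\qquad \widehat{\mathbb V}(\varphi,U)=\overline{\operatorname{span}}\,\{\widehat s:s\in\mathbb S(\varphi,U)\}.$$

The subspace contains the translation spanning set $\mathbb U_T=\{\cos\theta,\sin\theta\}$ of [1]. We take the closure because the classifier uses only the distance $d$ to the span.

**Definition III.2.** A *confound group* is a connected Lie subgroup $\mathcal G\subset GL_2(\mathbb R)$ containing the positive scalars.

The Lie algebra of $\mathcal G$ is the sum of the scalars and a subalgebra of $\mathfrak{sl}_2(\mathbb R)$. This leaves the following groups, all of them closed.

- *Commutative groups.* Up to conjugacy, these are the scalars alone, or the scalars together with rotations, with shears along one axis, or with positive diagonal matrices.
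- *Noncommutative groups.* These are $GL_2^+(\mathbb R)$ and the conjugates by rotations of the triangular group $\mathcal B$. The latter consists of the matrices with $A^T\xi=\lambda(a\xi_1+b\xi_2,\xi_2)$, where $\lambda,a>0$ and $b\in\mathbb R$.

**Problem.** For which images $s$ does $\widehat s$ belong to $\widehat{\mathbb V}(\varphi,\mathcal G)$?

## IV. Solution

### A. The dichotomy

**Theorem IV.1.**

*(a) Let $\mathcal G$ be a commutative confound group. For generic $\varphi\in\mathcal P$ and every $s\in\mathcal P$,*
$$\widehat s\in\widehat{\mathbb V}(\varphi,\mathcal G)\iff s\in\mathbb S(\varphi,\mathcal G).$$

*(b) For generic $\varphi\in\mathcal P$, every noncommutative confound group $\mathcal G$, and every nonempty open $U\subset\mathcal G$,*
$$\widehat{\mathbb V}(\varphi,U)=\mathbb H_0 .$$
*In particular, every image is at distance zero from the class subspace.*

For proofs, see Appendices C and D. In (a), commutativity forces convolution identities between $s$ and $\varphi$. For a dense set of templates, these identities and the positivity of $s$ determine $s$. Part (b) uses the next two results.

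### B. The full affine group

Given $\varphi$, define four closed subspaces of $L$ by their generators:

- $E_0$ is generated by the $\widehat\varphi_l$ with $l$ even.
- $E_+$ is generated by those with $l\ge3$ odd.
- $E_-$ is generated by those with $l\le-3$ odd.
- $E_1$ is generated by the constants and all $\widehat\varphi_l$ with $l$ odd.

Let $E_{[l]}$ denote $E_0$ for even $l$, $E_\pm$ for odd $l$ with $\pm l\ge3$, and $E_1$ for $l=\pm1$.

**Theorem IV.2.** *For every image $\varphi$,*
$$\widehat{\mathbb V}(\varphi,GL_2^+)=\{f\in\mathbb H:f_l\in E_{[l]}\text{ for all }l\}.$$
*Hence $d^2(\widehat s,\widehat{\mathbb V}(\varphi,GL_2^+))=\pi\sum_l d^2(\widehat s_l,E_{[l]})$.*

*Proof.* We apply the classical ladder argument [9] (compare [8, Section 4]) with coefficients in $L$. Averaging over rotations shows that each $\widehat\varphi_l\otimes e_l$ lies in $\widehat{\mathbb V}$. This vector is smooth for the representation, so we may apply the complexified Lie algebra to it. With $z=\xi_1+i\xi_2$,
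$$z\partial_{\bar z}e_l=\tfrac{1-l}2\,e_{l+2},\qquad \bar z\partial_ze_l=\tfrac{1+l}2\,e_{l-2}.$$
Only the steps $1\to3$ and $-1\to-3$ have coefficient zero. Together with $\mathbb U_T$, this gives the inclusion $\supset$.

Let $M_0$ be the closed span of the $e_l$ with $l$ even. Let $M_\pm$ be that of the $e_l$ with $l$ odd and $\pm l\ge-1$, and let $M_1$ be the space of linear functions. Clearly $M_0$ and $M_1$ are invariant. Write $A^T$ as $z\mapsto az+b\bar z$, where $|a|>|b|$. For $n\ge0$ and $|z|=1$,
$$\Pi_Ae_{2n-1}=z^{-1}(az^2+b)^n(\bar a+\bar bz^2)^{1-n}.$$
This is $z^{-1}$ times a convergent power series in $z^2$. So $M_+$ is invariant, and by conjugation so is $M_-$.

The right side of the claimed formula is the closed sum of the spaces $E_j\otimes M_j$, $j\in\{0,+,-,1\}$. It is therefore invariant, and it contains $\widehat\varphi$ and $\mathbb U_T$. ∎

Since $\widehat\varphi_0\ne0$, no image has an exact finite spanning set for the affine group.

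Let $\mathbb W(\varphi)$ be the closed span of $\mathbb U_T$, $E_0\otimes M_0$ and $E_\pm\otimes M_\pm$. The space $E_-$ is the complex conjugate of $E_+$, so the parity relation in (1) gives
$$E_0+E_+=L^0\quad\Longrightarrow\quad\mathbb W(\varphi)=\mathbb H_0.\tag{2}$$
Call $\varphi$ *analytic* if $\theta\mapsto\widehat\varphi(\cdot,\theta)\in L$ is real analytic.

**Lemma IV.3.** *If $\varphi$ is analytic and $U$ is a nonempty open subset of a noncommutative confound group, then $\widehat{\mathbb V}(\varphi,U)\supset\mathbb W(\varphi)$.*

For a proof, see Appendix B.

### C. Training and testing

Let finitely many templates $\varphi^{(k)}$ satisfy the conclusions of Theorem IV.1 and generate distinct classes under $\mathcal G$. Draw samples $\varphi^{(k)}_{A,b}$ independently, where $A$ has a continuous density with respect to Haar measure on $\mathcal G$. As in [1], let $\widehat{\mathbb V}^{(k)}_E$ be the span of $\mathbb U_T$ and the transformed training samples of class $k$. A test image receives the label of the nearest $\widehat{\mathbb V}^{(k)}_E$.

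**Corollary IV.4.**

*(a) Suppose $\mathcal G$ is commutative and the density is positive. Almost surely, each image in each class is labeled correctly once its class has enough training samples.*

*(b) Suppose $\mathcal G$ is noncommutative. Fix the training set of class 1 and let that of class 2 grow. The probability that a new sample of class 1 is labeled correctly tends to zero.*

*Proof.* Almost surely the training matrices are dense in the open set $U$ where the density is positive. Thus $d(\widehat s,\widehat{\mathbb V}_E^{(k)})$ decreases to $d(\widehat s,\widehat{\mathbb V}(\varphi^{(k)},U))$ for every $s$. In (a), this limit is zero for the true class and positive for the others.

In (b), the limit for class 2 is zero. It remains to show that a new sample of class 1 almost surely lies outside $\widehat{\mathbb V}_E^{(1)}$, whose dimension we call $n$. Otherwise there is a compact set $Z\subset\mathcal G$ of positive measure with $\Pi_A\widehat\varphi^{(1)}\in\widehat{\mathbb V}_E^{(1)}$ for $A\in Z$. Translation is continuous in $L^1(\mathcal G)$. So for any $B_0,\dots,B_n$ in a small neighborhood of the identity, some $A$ satisfies $AB_j\in Z$ for all $j$. The vectors $\Pi_{B_j}\widehat\varphi^{(1)}$ are then linearly dependent. That neighborhood thus generates a finite-dimensional subspace, contrary to Theorem IV.1(b). ∎

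## V. Examples

**Example 1** (Triangles span everything). Let $\varphi$ be uniform on a centered equilateral triangle symmetric about the first axis. Then $\widehat\varphi_{-l}=\widehat\varphi_l$ and $\widehat\varphi_{\pm1}=0$. If $\psi\in L^0$ annihilates $E_0+E_+$, it therefore annihilates every $\widehat\varphi(\cdot,\theta)$.

Up to increasing affine maps, the projections include the triangular densities on $[0,1]$ with every mode $c\in(0,1)$. Their quantile functions are $\sqrt{cu}$ for $u<c$ and $1-\sqrt{(1-c)(1-u)}$ for $u>c$. With $\Psi(u)=\int_0^u\psi$, integration by parts gives
$$\sqrt c\,a(c)+\sqrt{1-c}\,b(c)=0,\qquad a(c)=\int_0^c\frac{\Psi\,du}{\sqrt u},\quad b(c)=\int_c^1\frac{\Psi\,du}{\sqrt{1-u}}.$$
Differentiating gives $a/\sqrt c=b/\sqrt{1-c}$. Hence $a=b=0$ and $\psi=0$. By Theorem IV.2 and (2), the R-CDTs of triangles span a dense subspace of $\mathbb H_0$.

**Example 2** (Collapse under small deformations). Fix $0<a<1$, and let $\varphi(x)=(1+ax_1)/(2\pi\sqrt{1-|x|^2})$ on the unit disk. This is the projection of a linearly shaded sphere. It lies outside $\mathcal P$, but Lemma IV.3 applies to it. Its Radon projections are $(1+\tau t)/2$ on $[-1,1]$, where $\tau=a\cos\theta$. With $y=2u-1$ and the Legendre polynomials $P_n$,
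$$\widehat\varphi=\frac{\sqrt{1+2\tau y+\tau^2}-1}{\tau}=y+\sum_{n\ge1}(-\tau)^n\,\frac{P_{n+1}(y)-P_{n-1}(y)}{2n+1}.$$
So $\varphi$ is analytic. If $\psi\in L^0$ annihilates $E_0+E_+$, then $(\psi,\widehat\varphi)$ is linear in $\tau$. Thus $(\psi,P_{n+1})=(\psi,P_{n-1})$ for $n\ge2$. These numbers tend to zero, so they all vanish and $\psi=0$. The conclusion of Theorem IV.1(b) therefore holds for $\varphi$.

**Example 3** (An exception). If $\varphi$ is radial, then $\widehat\varphi=q\otimes e_0$. By Theorem IV.2, an image in its affine class subspace has $\widehat s=q(u)a(\xi)+b\cdot\xi$. Monotonicity gives $a>0$. The variance $\|q\|^2a(\xi)^2$ is a positive definite quadratic form, so $a(\xi)=|A^T\xi|$ for some $A\in GL_2^+$. Hence $s=\varphi_{A,b}$. Elliptical classes are thus exactly separated, and "generic" cannot be dropped from Theorem IV.1(b).

## VI. Discussion

### Which deformations a subspace can absorb

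For generic templates, adding all rotated copies to the training set introduces no foreign image into the span. The same holds for shears along one axis, and for scalings along two fixed axes. Allowing those shears and scalings together destroys separation, however small their range. This supports removing general affine variation by a nonlinear step, as in [5] and [6].

### Limitations

Our results concern the continuous, untruncated model in which the separation lemma of [1] is stated. The experiments in [1] use a grid and retain 99% of the variance, so Corollary IV.4(b) does not contradict them. We obtain no rates or margins. Genericity is topological, and Theorem IV.1 does not decide the behavior of a particular template.

## VII. Conclusions

For a generic template, an R-CDT class subspace contains either exactly its own class or every image. Among connected groups of linear confounds, commutativity decides which case occurs.

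## Appendix A. Proof of Property II-C.1

For the support function $h$ of a polygon, $h''+h$ is the sum of point masses at the outer edge normals, weighted by the edge lengths. For the hull of $X_1,\dots,X_n$, it is therefore at most
$$\sum_{i\ne j}|X_i-X_j|\,\delta_{\arg(X_i-X_j)+\pi/2},$$
with equality when $n=2$. The expectation of each term has density $\int_0^\infty r^2\rho(r\xi_{\theta-\pi/2})\,dr$, where $\rho(y)=\int s(x)s(x+y)\,dx$.

The function $\rho$ is continuous and $\rho(0)>0$. Since $1+|y|\le(1+|x|)(1+|x+y|)$, Cauchy–Schwarz gives $\rho(y)\le\|s\|_{\mathcal P}^2(1+|y|)^{-4}$. Both claims follow. ∎

## Appendix B. Proof of Lemma IV.3

The map $A\mapsto\Pi_A\widehat\varphi$ is real analytic. A functional that annihilates its values on $U$ therefore annihilates them on the whole group. Rotations preserve $\mathbb W(\varphi)$, and rotating $\varphi$ does not change this space. It thus suffices to treat $U=\mathcal B$.

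Use the coordinate $x=\cot\theta$, $0<\theta<\pi$. Every continuous functional on $\mathbb H$ has the form
$$f\mapsto\int\big(\Phi(x),f(\cdot,(x,1))\big)\,dx,\qquad(1+x^2)\Phi\in L^2(\mathbb R;L).$$
In particular $(1+|x|)\Phi$ is integrable, so the Fourier transform $\mathscr F\Phi(\lambda)=\int\Phi(x)e^{-i\lambda x}dx$ is $C^1$.

Put $Q(x)=\widehat\varphi(\cdot,(x,1))$. Then $Q''=\sin^3\theta\,(\partial_\theta^2+1)\widehat\varphi$, so $Q''$ and $Q'''$ are $O(|x|^{-3})$. Suppose that $\Phi$ annihilates $\widehat{\mathbb V}(\varphi,\mathcal B)$. Then $\int(\Phi(x),Q(ax+b))\,dx=0$ for all $a>0$ and $b\in\mathbb R$. Differentiating twice in $b$ and taking the Fourier transform in $b$ gives
$$\big(\mathscr F\Phi(-a\omega),\ \mathscr F[Q''](\omega)\big)=0\qquad(a>0,\ \omega\in\mathbb R).$$

Fix $\lambda<0$, and set $\psi=\mathscr F\Phi(\lambda)$ and $j=(\psi,Q'')$. Then $\mathscr Fj$ vanishes on $(0,\infty)$, and it is integrable because $j,j'\in L^2$. So $j$ extends continuously to a bounded holomorphic function on the lower half-plane.

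The function $j(\cot\theta)/\sin^3\theta$ is therefore holomorphic for $\operatorname{Im}\theta>0$. It changes sign under $\theta\mapsto\theta+\pi$ and tends to zero as $\operatorname{Im}\theta\to\infty$. On $(0,\pi)$ it agrees with the analytic function
$$\sum_l(1-l^2)(\psi,\widehat\varphi_l)e^{il\theta},$$
so it is the continuation of that function. The coefficients with $l$ even or negative must vanish. Thus $\mathscr F\Phi(\lambda)$ annihilates $E_0$ and $E_-$ for $\lambda<0$. Symmetrically, it annihilates $E_0$ and $E_+$ for $\lambda>0$.

For $v\in E_0$ it follows that $(\Phi,v)=0$. For $v\in E_+$, the Fourier transform of $\phi=(\Phi,v)$ is $C^1$ and vanishes on $[0,\infty)$. Hence $\phi$ integrates to zero against $1$ and $x$, and also against
$$(x-i)^{-n}=c_n\int_0^\infty\lambda^{n-1}e^{-\lambda}e^{-i\lambda x}\,d\lambda,\qquad n\ge1.$$
For $n\ge0$, the function $e_{2n-1}(x,1)=(x+i)^n(x-i)^{1-n}$ is a linear combination of these. So $\Phi$ annihilates $E_+\otimes M_+$, and likewise $E_-\otimes M_-$. It therefore annihilates $\mathbb W(\varphi)$. ∎

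## Appendix C. Proof of Theorem IV.1(a)

Only the forward implication needs proof. If $\mathcal G$ consists of scalars, then $\widehat s=\lambda\widehat\varphi+b\cdot\xi$, and monotonicity gives $\lambda>0$. Otherwise, a linear change of coordinates gives $\mathcal G=\{\lambda g_\tau^T:\lambda>0\}$, with $g_\tau$ as follows.

| Group | $g_\tau\xi$ | Base points $\zeta$ | $\nu(\tau)=\lvert g_\tau\zeta\rvert$ | $\mathcal L$ |
|---|---|---|---|---|
| Rotation | $\xi$ rotated by $\tau\in\mathbb R/2\pi\mathbb Z$ | $(1,0)$ | $1$ | $\partial_\tau^2+1$ |
| Shear | $(\xi_1+\tau\xi_2,\xi_2)$ | $(0,\pm1)$ | $\sqrt{1+\tau^2}$ | $\partial_\tau^2$ |
| Stretch | $(e^\tau\xi_1,e^{-\tau}\xi_2)$ | $(\pm1,\pm1)/\sqrt2$ | $\sqrt{\cosh2\tau}$ | $\partial_\tau^2-1$ |

The curves $g_\tau\zeta$ cover all but finitely many directions. Along them $|d\theta|=\nu^{-2}d\tau$ and $\mathcal L(g_\tau\zeta)=0$.

Extend $\kappa_n^s$ homogeneously of degree $-3$, so that $\nabla^2h^s_n(\xi)[v,v]=\kappa^s_n(\xi)\det(\xi,v)^2$. For an index $\alpha=(n,\zeta)$ and $f\in\mathbb H$, put $J_\alpha f(\tau)=(nu^{n-1},f(\cdot,g_\tau\zeta))$. The chain rule and Property II-C.1 give
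$$K_\alpha^s(\tau):=\mathcal LJ_\alpha\widehat s(\tau)=\kappa_n^s(g_\tau\zeta),\qquad0\le K^s_\alpha\le C_n\|s\|^2_{\mathcal P}\,\nu^{-3}.\tag{3}$$

### Step 1: A closed relation

Write $s\sim\varphi$ if
$$K_\alpha^s*K_\beta^\varphi=K_\beta^s*K_\alpha^\varphi\quad\text{for all }\alpha,\beta.\tag{4}$$
Identities of this form are known as cross relations in blind channel identification [12].

We claim that $\widehat s\in\widehat{\mathbb V}(\varphi,\mathcal G)$ implies $s\sim\varphi$. Changing variables to $\theta$ gives $\int|J_\alpha f|\nu^{-3}d\tau\le C_\alpha\|f\|$. Also $\nu(\tau-\tau')$ is comparable to $\nu(\tau')$, locally uniformly in $\tau$. Hence
$$f\mapsto\mathcal L\big(J_\alpha f*K^\varphi_\beta-J_\beta f*K_\alpha^\varphi\big)$$
is a continuous linear map from $\mathbb H$ to distributions. Its value at $\widehat s$ is the difference of the two sides of (4). For a member $s$ of the class, $K^s_\alpha=\lambda K_\alpha^\varphi(\cdot+\tau_0)$ with $\lambda,\tau_0$ independent of $\alpha$. So the map vanishes on the class, which proves the claim.

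Suppose that $s_i\to s$ weakly in $\mathcal P$. By Property II-B.1 and (3), $K_\alpha^{s_i}\to K^s_\alpha$ as distributions, under a common bound $C\nu^{-3}$. Thus their Fourier transforms converge pointwise, and their convolutions with a test function converge uniformly. In particular, $\sim$ is preserved under weak limits in both arguments.

### Step 2: Reduction to split templates

Let $\Delta(s,\varphi)$ be the distance from $\widehat s$ to the set of transforms of $\mathbb S(\varphi,\mathcal G)$. As an infimum of continuous functions, it is upper semicontinuous along weakly convergent sequences. If $\Delta(s,\varphi)=0$, the means and covariances of some sequence $\varphi_{A_i,b_i}$ converge to those of $s$. Then $A_i$, $A_i^{-1}$ and $b_i$ are bounded, so $s\in\mathbb S(\varphi,\mathcal G)$.

Every template violating (a) therefore lies in one of the sets
$$Z_N=\{\varphi:\text{ some }s\in\mathcal P\text{ has }\|s\|_{\mathcal P}\le N,\ s\sim\varphi,\ \Delta(s,\varphi)\ge1/N\}.$$
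We call such an $s$ a *witness* for $\varphi$. A weak limit of witnesses for $\varphi_i\to\varphi$ is a witness for $\varphi$, so $Z_N$ is closed. We must show that its interior is empty.

Call $\varphi\in\mathcal P$ *split* if it has the following properties.

1. It vanishes outside $T\setminus\Sigma=T_1\cup T_2$ and is bounded below on this set by a positive constant. Here $T$ is a triangle with no edge parallel to an axis. The open strip $\Sigma$ cuts $T$ into two convex pieces, and its closure contains no vertex.
2. The mass $m$ of $T_1$ is not $1/2$.
3. The boundary rays of the cone $\Lambda=\{\xi:\xi\cdot y>0\text{ for all }y\in T_2-T_1\}$ are off the axes.
4. Near each vertex $v$, within $T$, $\varphi$ dominates a positive multiple of $\big(|x-v|\log(1/|x-v|)\big)^{-1}$.

Split templates are dense. Start from a compactly supported image and enclose it in $T$. Add a small constant on $T$ and small multiples of the functions in item 4, which are square integrable near the vertices. Then remove a thin oblique strip and normalize.

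Assume that a split template $\varphi$ lies in the interior of $Z_N$. We shall produce a witness that belongs to $\mathbb S(\varphi,\mathcal G)$, which is a contradiction.

We use the gap function
$$\Gamma^u_s(\xi)=\widehat s(u+,\xi)-\widehat s(u,\xi)\ge0.$$
It is positive exactly when an empty strip normal to $\xi$ has mass $u$ below it. By items 1 and 2, $\Gamma_\varphi^m(\xi)=(\min_{y\in T_2-T_1}\xi\cdot y)_+$. This function is continuous and is positive exactly on $\Lambda$.

### Step 3: A witness is a positive average

We claim that there are a witness $s$ for $\varphi$ and a nonzero finite measure $c\ge0$ with
$$\kappa_n^s=\int\kappa_n^\varphi\circ g_\tau\;dc(\tau)\quad\text{for all }n.\tag{5}$$
We first construct templates $\varphi_i\to\varphi$, witnesses $s_i$ for them, and finite measures $\mu_i,c_i\ge0$ such that
$$K_\alpha^{s_i}*\mu_i=c_i*K_\alpha^{\varphi_i}\quad\text{for all }\alpha,\tag{6}$$
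and such that $\mu_i$ converges against bounded continuous functions to a nonzero point mass.

*Shear and stretch.* The three outer normals of $T$ do not lie in a half-plane. So for some $\zeta$, the arc of directions swept by $g_\tau\zeta$ contains exactly one of them. As $i\to\infty$, $h_i^\varphi$ converges uniformly to the support function of $T$. Hence $\kappa_i^\varphi\,d\theta$ converges weakly to a sum of point masses at the three normals. On the arc,
$$K^\varphi_{(i,\zeta)}\,d\tau=\nu^{-1}\kappa^\varphi_i(\theta)\,|d\theta|,$$
and $\nu^{-1}$ vanishes at the endpoints. So $\mu_i=K^\varphi_{(i,\zeta)}d\tau$ converges as required. Take $\varphi_i=\varphi$, a fixed witness $s_i=s$, and $c_i=K^s_{(i,\zeta)}d\tau$. Then (6) is (4).

*Rotation.* Choose a line parallel to $\Sigma$ that cuts from the far end of $T_1$ a piece lighter than each of the other two pieces. Remove a strip of width $1/i$ around this line and normalize. Call the result $\varphi_i$, and let $m_i$ be the mass of the light piece. For large $i$, $\varphi_i$ lies in $Z_N$ and has a witness $s_i$. The function $\Gamma^{m_i}_{\varphi_i}$ is nonzero, and its support shrinks to one direction.

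Comparing Fourier coefficients in (4) gives
$$K_\alpha^{s_i}*J_\beta\widehat\varphi_i=J_\beta\widehat s_i*K_\alpha^{\varphi_i}.$$
Here we divide by $1-l^2$ at frequencies $l\ne\pm1$, and both sides vanish at $l=\pm1$. Polynomials are dense in $L$, so
$$K_\alpha^{s_i}*\widehat\varphi_i(u,\cdot)=\widehat s_i(u,\cdot)*K_\alpha^{\varphi_i}.$$
This holds for almost every $u$, and then for all $u$ by left-continuity. Take the jump at $u=m_i$ and divide by $\int\Gamma^{m_i}_{\varphi_i}d\theta$. This gives (6).

In all cases, pass to a subsequence along which $s_i$ converges weakly to a witness $s$. Integrating (6) with $\alpha=(2,\zeta)$ bounds the masses of the $c_i$, since $\kappa_2^\varphi>0$. So a further subsequence of the $c_i$ converges vaguely. Convolve (6) with a test function and pass to the limit using Step 1. After reflecting, translating and rescaling the limit measure, we obtain
$$K_\alpha^s=\int K^\varphi_\alpha(\cdot+\tau)\,dc(\tau)$$
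for all $\alpha$. This is (5), and $c\ne0$ because $\kappa^s_2>0$.

### Step 4: The measure is a point mass

For independent $X_1,X_2$ with density $\varphi$, the integral of $\kappa_2^\varphi\circ g_\tau$ over the circle is $2\,\mathbb E|g_\tau^T(X_1-X_2)|$. This is comparable to $\|g_\tau\|$. Hence (5) gives $\int\|g_\tau\|\,dc<\infty$, and
$$f(u,\xi)=\int\widehat\varphi(u,g_\tau\xi)\,dc(\tau)$$
is bounded for $|\xi|=1$.

By (5), $\partial_\theta^2+1$ annihilates every moment in $u$ of $\widehat s-f$. These moments are thus linear in $\xi$. Consequently there is $p:(0,1)\to\mathbb R^2$ with
$$\widehat s(u,\xi)=f(u,\xi)+p(u)\cdot\xi.\tag{7}$$
By left-continuity, (7) holds for all $u$. It shows that $\widehat s(u,\xi)+\widehat s(u,-\xi)$ stays bounded as $u\to1$, so $s$ has compact support.

Consider the concave function
$$H_s(\xi)=\int_0^m\widehat s(u,\xi)\,du=\min\Big\{\xi\cdot\!\int x\,s'(x)\,dx:\ 0\le s'\le s,\ \int s'=m\Big\},$$
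familiar from zonoid trimming [11]. The unique minimizer is the restriction of $s$ to a lower half-plane of mass $m$. We need two facts.

*(i) If $\Gamma_s^m(\xi)>0$, then $H_s$ is linear near $\xi$.* Since $s$ has compact support, all nearby directions have the same minimizer.

*(ii) If $H_\varphi$ is affine near $\xi$, then $\xi\in\Lambda$.* The minimizer at $\xi$ defines a linear majorant of $H_\varphi$ that touches it at $\xi$. The two agree near $\xi$, so all nearby directions have the same minimizer. A line crossing the interior of $T_1$ or $T_2$ is determined by the part it cuts off. Hence the cutting lines miss these interiors, and the lower part is $T_1$ by item 2. Thus $\xi'\cdot y\ge0$ for all $y\in T_2-T_1$ and all $\xi'$ near $\xi$. Since $0\notin T_2-T_1$, we get $\xi\in\Lambda$.

Let $P=\{\Gamma^m_s>0\}$ and $\xi\in P$. By (i) and (7), $\int H_\varphi\circ g_\tau\,dc$ is linear near $\xi$. The integrands are concave and depend continuously on $\tau$. So $H_\varphi\circ g_\tau$ is affine near $\xi$ for each $\tau\in\operatorname{supp}c$. By (ii),
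$$P\subset g_\tau^{-1}\Lambda\quad\text{for every }\tau\in\operatorname{supp}c.\tag{8}$$
Taking the jump of (7) at $m$ gives, for some vector $v$,
$$\Gamma_s^m=\int\Gamma_\varphi^m\circ g_\tau\,dc+v\cdot\xi.$$
If $v\ne0$, then $P$ contains a half-plane. This contradicts (8), because $\Lambda$ has angle less than $\pi$. So $v=0$, and $P$ is the union of the cones $g_\tau^{-1}\Lambda$ over $\tau\in\operatorname{supp}c$. By (8), these cones all coincide.

A map $g_\tau$ that preserves $\Lambda$ fixes both of its boundary rays, and is the identity by item 3. Hence $c$ is a point mass. Applying an element of $\mathcal G$ to $s$, we may assume that
$$\widehat s(u,\xi)=\widehat\varphi(u,\xi)+p(u)\cdot\xi .$$

### Step 5: The function $p$ is constant

Fix $u\in(0,1)$. The directions that order the vertices of $T$ strictly form six open arcs, in antipodal pairs. Along each arc, the mass below the line through the middle vertex runs continuously between $0$ and $1$. Choose a direction $\xi^j$ in the $j$th arc for which this mass is $u$. Every open half-circle contains one of the arcs, so every vector is a nonnegative combination of $\xi^1,\dots,\xi^6$.

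The chosen line passes through a vertex and enters the interior of $T$. Since $\int_0 dr/(r\log(1/r))$ diverges, item 4 and Fatou's lemma show that the integrals of $\varphi$ over parallel lines tend to infinity as they approach it. Therefore $\partial_u\widehat\varphi(u,\xi^j)=0$.

Because $\widehat s$ is nondecreasing in $u$,
$$\liminf_{h\to0}\frac{p(u+h)-p(u)}h\cdot\xi\ \ge0$$
for $\xi=\xi^1,\dots,\xi^6$, and hence for every $\xi$. So $p'(u)=0$. This holds at every $u$, so $p$ is constant and $s\in\mathbb S(\varphi,\mathcal G)$. This is the required contradiction. ∎

## Appendix D. Proof of Theorem IV.1(b)

A *disk template* is an image that equals a strictly positive polynomial on a closed disk $|x|\le R$ and vanishes outside it. By the Weierstrass theorem, disk templates are dense in $\mathcal P$.

### Step 1: Disk templates are analytic

The Radon transform of a disk template $\varphi$ is $\sqrt{R^2-t^2}\,P(t,\theta)$, where $P$ is a polynomial in $t,\cos\theta,\sin\theta$ that is positive for $|t|\le R$. So $F=F_\varphi$ is $(t+R)^{3/2}$ times a function that is positive and analytic for $-R\le t<R$. On that set, $Y=F^{2/3}$ is analytic and $\partial_tY>0$.

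The inverse $t(y,\theta)$ is analytic for $0\le y<1$, and $\widehat\varphi(u,\theta)=t(u^{2/3},\theta)$. By compactness, $\widehat\varphi(u,\cdot)$ extends holomorphically and boundedly to a complex strip, uniformly in $u\le1/2$. The symmetry $\widehat\varphi(1-u,\theta+\pi)=-\widehat\varphi(u,\theta)$ covers $u\ge1/2$. Thus $\varphi$ is analytic. Moreover,
$$\int_0^1(\partial_u\widehat\varphi)^2\,du=\int_{-R}^R\frac{dt}{\sqrt{R^2-t^2}\,P}<\infty.\tag{9}$$

### Step 2: Adding a small spot

Let $\varphi$ be a disk template and $p=(-2R,0)$. Let $w$ be the uniform density on the disk of radius $\varepsilon^{2/3}$ about $p$. Put
$$\varphi^\varepsilon=(1-\varepsilon)\varphi+\varepsilon w,\qquad E^\varepsilon=\overline{\operatorname{span}}\,\{\widehat{\varphi^\varepsilon}_l:l\ge2\}\subset L^0 .$$
Then $\|\varphi^\varepsilon-\varphi\|_{\mathcal P}=O(\varepsilon^{1/3})$.

**Claim.** *For every $v\in L^0$, $d(v,E^\varepsilon)\to0$ as $\varepsilon\to0$.*

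Let $\psi_\varepsilon\in L^0$ have norm at most one and annihilate $E^\varepsilon$. Suppose that $\psi_\varepsilon\to\psi$ weakly along a sequence $\varepsilon\to0$. By duality and weak compactness, it suffices to prove $\psi=0$.

*An exact identity.* We have $\widehat w(y,\theta)=p\cdot\xi_\theta+\varepsilon^{2/3}q(y)$ with $|q|\le1$. Compare the continuous function $j(\theta)=(\psi_\varepsilon,\widehat{\varphi^\varepsilon}(\cdot,\theta))$ with the analytic function
$$j^*(\theta)=\varepsilon\int_0^1\psi_\varepsilon(\varepsilon y)\,\widehat w(y,\theta)\,dy+(1-\varepsilon)\int_0^1\psi_\varepsilon\big(\varepsilon+(1-\varepsilon)u\big)\,\widehat\varphi(u,\theta)\,du .$$
They agree near $\theta=0$, where the projection of the spot lies entirely below that of $\varphi$. The Fourier coefficients of $j$ vanish for $l\ge2$. So $j-j^*$, as a function of $z=e^{i\theta}$, extends continuously to a holomorphic function on an annulus $1<|z|<1+\delta$. It vanishes on a boundary arc, and hence identically.

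Let $\Psi(u)=\int_0^u\psi_\varepsilon$, so that $\Psi(0)=\Psi(1)=0$. Integration by parts gives
$$j=-\int_{\mathbb R}\Psi\big((1-\varepsilon)F+\varepsilon F_w\big)\,dt,$$
$$j^*=-\int_{\mathbb R}\big[\Psi(\varepsilon F_w)+\Psi\big(\varepsilon+(1-\varepsilon)F\big)-\Psi(\varepsilon)\big]\,dt .$$
The identity $j=j^*$ therefore reads
$$\int_{-R}^\infty\int_{F_w(t,\theta)}^1\big[\psi_\varepsilon\big((1-\varepsilon)F(t,\theta)+\varepsilon y\big)-\psi_\varepsilon(\varepsilon y)\big]\,dy\,dt=0 .$$

*The limit.* Fix $\theta\in(\pi/3,2\pi/3)$, so that $|p\cdot\xi_\theta|<R$. Exchange the integrals and substitute $u=F(t,\theta)$. For small $\varepsilon$ this gives
$$\int_0^1\!\int_0^{F(\widehat w(y,\theta),\theta)}\psi_\varepsilon\big((1-\varepsilon)u+\varepsilon y\big)\,\partial_u\widehat\varphi\,du\,dy=(p\cdot\xi_\theta+R)\,a_\varepsilon+\varepsilon^{2/3}\!\int_0^1\psi_\varepsilon(\varepsilon y)q(y)\,dy,$$
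where $a_\varepsilon=\int_0^1\psi_\varepsilon(\varepsilon y)\,dy$ does not depend on $\theta$.

The last term has modulus at most $\varepsilon^{2/3}\varepsilon^{-1/2}$, which tends to zero. For each $y$, the inner integral on the left pairs $\psi_\varepsilon$ with a translated and dilated truncation of $\partial_u\widehat\varphi$. By (9), these functions converge in $L$, uniformly in $y$, to $\partial_u\widehat\varphi\,1_{(0,u(\theta))}$, where $u(\theta)=F(p\cdot\xi_\theta,\theta)$. So the left side converges, and $a_\varepsilon$ has a limit $a$. Since $p\cdot\xi_\theta+R=\int_0^{u(\theta)}\partial_u\widehat\varphi\,du$, we obtain
$$\int_0^{u(\theta)}(\psi(u)-a)\,\partial_u\widehat\varphi(u,\theta)\,du=0,\qquad\pi/3<\theta<2\pi/3.\tag{10}$$

*A Volterra equation.* The function $z(\theta)=u(\theta)^{2/3}=Y(-2R\cos\theta,\theta)$ is smooth on $[\pi/3,2\pi/3)$ and has range $[0,1)$. Its derivative at $\pi/3$ is positive, because $Y(-R,\cdot)=0$ and $\partial_tY>0$. It is also positive in the interior, where $u'(\theta)$ is the integral of $|x-p|\varphi(x)$ along the chord $x\cdot\xi_\theta=p\cdot\xi_\theta$. So $z$ has a smooth inverse $\theta(z)$.

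Put $\chi(y)=\psi(y^{3/2})-a$, which is integrable because $u^{-1/3}\in L$. Then (10) becomes
$$\int_0^z\chi(y)\,k(y,z)\,dy=0,\qquad k(y,z)=\partial_yt(y,\theta(z)).$$
The kernel is smooth and positive on $[0,1)^2$. Differentiating in $z$ gives $|\chi(z)|\le C\int_0^z|\chi|$ almost everywhere on each compact subinterval of $[0,1)$. By Grönwall's inequality, $\chi=0$. So $\psi$ is constant, and it is zero because its mean is zero. The claim follows.

### Step 3: Baire's theorem

Fix a countable dense subset of $\mathbb H_0$ consisting of finite sums $f=\sum f_l\otimes e_l$. Fix also a countable base $(U_n)$ of open neighborhoods of the identity in $\mathcal B$. For such an $f$ and integers $n,N\ge1$, let
$$O=\{\varphi\in\mathcal P:\ d\big(f,\widehat{\mathbb V}(\varphi,\varrho U_n\varrho^{-1})\big)<1/N\text{ for all }\varrho\in SO(2)\}.$$
The distance is an infimum of continuous functions of $(\varphi,\varrho)$, and $SO(2)$ is compact. Hence $O$ is open.

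To see that $O$ is dense, start from a disk template $\varphi$. After subtracting an element of $\operatorname{span}\mathbb U_T$ from $f$, all its coefficients lie in $L^0$. Apply the claim to each coefficient and its conjugate, and take symmetric or antisymmetric parts according to (1). This gives $d(f,\mathbb W(\varphi^\varepsilon))<1/N$ for small $\varepsilon$.

The generators of $\mathbb W$ depend continuously on the template. The same inequality therefore holds for all disk templates close enough to $\varphi^\varepsilon$. These are analytic, so they belong to $O$ by Lemma IV.3. Thus $O$ is dense.

If $\varphi$ lies in all of the countably many sets $O$, then $\widehat{\mathbb V}(\varphi,\varrho U_n\varrho^{-1})=\mathbb H_0$ for all $n$ and $\varrho$. Any nonempty open subset $U$ of a noncommutative confound group contains a set $A\varrho U_n\varrho^{-1}$. Hence $\widehat{\mathbb V}(\varphi,U)\supset\Pi_A\mathbb H_0=\mathbb H_0$. ∎
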